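# Regret and Availability in Transitive Proxy Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In Harding's model of transitive proxy voting, a voter's partial order determines whom she may choose as a proxy. Harding characterises the SUBSET mechanism by four axioms, one of which forbids delegation from reversing any of a voter's comparisons. Under SUBSET, some undecided voters accept just two of the $m!$ rankings of the $m$ alternatives. I ask how much more choice a few reversals can buy.

There are three main results, all for anonymous mechanisms satisfying Harding's Preference Monotonicity and Independence of Irrelevant Proxies. First, if a neutral mechanism lets every undecided voter accept more than $(m-1)!$ rankings, then in a large enough electorate any undecided voter's ballot can become any ranking. This threshold is exact. Second, with at least $m^4$ voters, the least worst-case number of reversals with which a neutral mechanism can offer every undecided voter $2^\lambda$ rankings ($2\le\lambda\le\log_2 m!$) is $\lambda^2$, up to factors polylogarithmic in $m$. Third, without neutrality the answer is $\lambda$ up to such factors, provided $\lambda\le\sqrt{m/60}$.

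## 1 Introduction

Transitive proxy voting, or liquid democracy, lets a voter hand her vote to a proxy, who may hand it on in turn. She will want a good choice of proxies. She will also want the ballot finally cast for her to respect the opinions she already holds.

Harding (2022) settles what happens when the second demand is absolute. Given three further axioms, a voter has *Zero Regret* only if she delegates to someone who shares every one of her opinions. This paper determines how far that result can be relaxed. I measure *availability* by the least number of rankings an undecided voter may delegate to. I measure *regret* by the greatest number of a voter's comparisons that can be reversed.

**A Natural Guess.** Tolerating one swap of adjacent alternatives doubles the number of acceptable rankings. So one expects availability $2^\lambda$ to cost regret about $\lambda$. For $\lambda\le m/2$ this much does suffice, if opinionated voters must delegate straight to fully decided voters.

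**Why the Guess Fails.** Preference Monotonicity forbids that restriction. It obliges a voter to admit undecided proxies, and they must be offered a choice too. I show that under a neutral mechanism their concessions can always be made to accumulate. For example, the regret needed for availability $2^{\lfloor m/2\rfloor}$ rises from at most $m/2$ to $m^{2-o(1)}$, although there are only $\binom m2$ comparisons in all.

Section 2 discusses earlier work and Section 3 sets out the model. From then on, all mechanisms are anonymous and satisfy Independence of Irrelevant Proxies. Section 4 finds the availability above which a neutral, preference monotonic mechanism protects no opinion of any undecided voter in large electorates. Section 5 proves the quadratic lower bound, for at least $m^4$ voters. Section 6 constructs a neutral mechanism which nearly attains that bound, and a non-neutral mechanism which beats it.

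## 2 Related Work

### 2.1 Delegating Partial Opinions

The model and axioms come from Harding (2019, 2022). The closest earlier result is Theorem 1 of Harding (2022), recalled below, which treats regret zero. Its proof contains the idea that an opinion waived at one delegation can be reversed at the next. I know of no earlier bounds for positive regret in this model. Christoff and Grossi (2017) and Brill and Talmon (2018) let voters delegate single issues or comparisons. There the difficulty is to keep the resulting ballot consistent.

### 2.2 Distance between Voters and Gurus

Green-Armytage (2015) measures how far a voter's ballot lies from her position in a spatial model. Escoffier, Gilbert and Pass-Lanneau (2019) study stable delegations when voters have preferences over gurus. Brill et al. (2026) give voters on a line a tolerance for distant gurus and study equilibria. Anshelevich et al. (2021) bound the number of proxies needed to represent voters on a line. My question is instead what a rule for single delegations can guarantee along every chain it permits.

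### 2.3 Techniques

Lemma 3 studies adjacent swaps by splitting labels at a threshold, a device familiar from the oriented swap process (Angel, Holroyd and Romik 2009). Lemma 4 uses the standard methods of chaining and exponential moments. The markers of Section 6.2 are inspired by deterministic coin tossing (Cole and Vishkin 1986) and winnowing (Schleimer, Wilkerson and Aiken 2003). Everything needed from these methods is proved below.

## 3 The Model

### 3.1 Notation

There are $m\ge3$ alternatives, forming a set $A$, and $n\ge3$ voters. An *order* is a strict partial order on $A$, viewed as a set of edges $x\succ y$. The set of orders is $\mathcal P(A)$. A linear order is a *ranking*, and any other order is *incomplete*.

The *depth* of an alternative is the number of alternatives above it. A *chain module* is a linearly ordered set $X\subseteq A$ such that each alternative outside $X$ is above all of $X$, below all of $X$, or incomparable with all of $X$. I write $\log$ for $\log_2$.

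### 3.2 Proxy Votes

Each voter $i$ submits an order $P_i$, a ranking of the voters, and a default ranking extending $P_i$. A *proxy mechanism* $g$ takes the profile of orders and gives each voter a set of permitted proxies. A voter who submits a ranking casts it herself. Any other voter is *undecided*. She may not be her own proxy, and if her order is empty, all other voters are permitted.

An undecided voter delegates to her favourite permitted proxy, or casts her default if she has none. Members of a delegation cycle also cast their defaults. Votes pass along delegations until they reach someone who casts a ballot.

### 3.3 Properties of Proxy Mechanisms

A mechanism is *anonymous* if it commutes with renaming the voters, and *neutral* if it is unaffected by renaming the alternatives. It satisfies *Independence of Irrelevant Proxies* (IIP) if whether $j$ is permitted for $i$ is unaffected by the orders of other voters.

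I call an anonymous mechanism satisfying IIP *local*. A local mechanism amounts to a relation $P\to Q$, read "$P$ accepts $Q$", where $P$ is incomplete. An undecided voter $i$ may delegate to $j\neq i$ exactly when $P_i\to P_j$.

**Definition 1 (Preference Monotonicity, PM).** A local mechanism satisfies PM if $P\to Q$ implies $P\to Q'$ whenever

- every edge of $P$ contained in $Q$ is contained in $Q'$, and
- every edge of $P$ reversed in $Q'$ is reversed in $Q$.

So a proxy is never rejected when someone less agreeable is accepted.

**Definition 2 (Availability and Regret).** For a local mechanism $g$, let $\operatorname{av}(g)$ be the least number of rankings accepted by an incomplete order. Let $\operatorname{reg}(g)$ be the greatest number of edges of a voter's order reversed in the ballot cast for her, over all voters and submissions.

Under SUBSET, $P\to Q$ iff $P\subseteq Q$. Harding proves that this is the only mechanism satisfying IIP, PM, Zero Regret and *Proxy Availability* (every order has a permitted proxy in some profile). For local mechanisms with PM, the last two axioms say that $\operatorname{reg}(g)=0$ and $\operatorname{av}(g)\ge1$. Note that $\operatorname{av}(\mathrm{SUBSET})=2$.

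**Lemma 1.** *Let $g$ be local and satisfy PM, with $\operatorname{av}(g)\ge1$. Let $P$ be incomplete.*

1. *If $P\subseteq Q$, then $P\to Q$.*
2. *If $P\to L$ for a ranking $L$, then $P\to P\cap L$.*
3. *If a walk $P\to\cdots\to L$ through at most $n$ orders ends in a ranking $L$, then in some profile $L$ is cast for a voter submitting $P$.*

*Proof.* The first two claims are instances of PM. For the third, give the orders on the walk to distinct voters, each of whom ranks her successor first. ∎

My lower bounds use only profiles of this last kind, so they do not depend on how cycles or defaults are treated.

### 3.4 Examples of Proxy Mechanisms

Under DIRECT$_r$, a non-empty incomplete order accepts just the rankings which reverse at most $r$ of its edges. This mechanism is local and neutral, with regret at most $r$. If $r\le m/2$, its availability is at least $2^r$: take a linear extension and swap any subset of $r$ disjoint adjacent pairs. It violates PM.

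A *core mechanism* assigns to each incomplete $P$ an order $\operatorname{core}(P)\subseteq P$, and sets $P\to Q$ iff $\operatorname{core}(P)\subseteq Q$. Every core mechanism is local and satisfies PM. I say that the edges of $P\setminus\operatorname{core}(P)$ are *deleted* at $P$. A voter can lose an edge only if it is deleted somewhere on her delegation path.

## 4 A Threshold for Total Loss of Control

**Theorem 1.** *Let $n\ge|\mathcal P(A)|$, and let $g$ be a local, neutral mechanism satisfying PM. If $\operatorname{av}(g)>(m-1)!$, then for every incomplete $P$ and every ranking $L$, there is a profile in which $L$ is cast for a voter submitting $P$. The conclusion can fail when $\operatorname{av}(g)=(m-1)!$.*

*Proof.* Consider the directed graph given by $\to$ on incomplete orders. Choose a strongly connected component $\mathcal C$ which is reachable from $P$ and has no outgoing arcs. Let $K\in\mathcal C$ be minimal under inclusion.

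If $K$ accepts a ranking $L'$, then $K\cap L'\in\mathcal C$ by Lemma 1, so $K\subseteq L'$. Hence $K$ has more than $(m-1)!$ linear extensions.

It follows that the graph of incomparable pairs of $K$ is connected. Otherwise some non-empty $X\subsetneq A$ has all its comparisons with $A\setminus X$ fixed by $K$. That leaves at most $|X|!\,(m-|X|)!\le(m-1)!$ extensions.

Let $x,y$ be incomparable in $K$. Some extension of $K$ makes them adjacent: list the alternatives above either of them, then $x$ and $y$, then the rest. Removing the edge between $x$ and $y$ gives an incomplete order containing $K$, and so a member of $\mathcal C$. The transposition $(x\,y)$ fixes this order. By neutrality it maps components to components, so it maps $\mathcal C$ to itself.

The transpositions along a connected graph generate all permutations. Thus $\mathcal C$ contains every renaming of $K$, and one of these is contained in $L$. So there is a walk from $P$ to $L$. A shortest one repeats no order, and Lemma 1 applies.

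For the last claim, let $\operatorname{core}(P)=\{x\succ y:y\ne x\}$ if $P$ has a greatest element $x$, and let the core be empty otherwise. This mechanism is neutral and has availability $(m-1)!$. A voter with a greatest element always has it ranked first. ∎

Neutrality is needed here. Fix two alternatives and let the core retain only the edge between them, if there is one. That edge is never lost, and availability is $m!/2$.

## 5 Bounded Regret: An Impossibility Result

**Theorem 2.** *Let $n\ge m^4$ and $\lambda\ge2$. If $g$ is a local, neutral mechanism satisfying PM and $\operatorname{av}(g)\ge2^\lambda$, then*
$$\operatorname{reg}(g)\ \ge\ \frac{\lambda^2}{10^6(\log m)^7}.$$

The proof runs as follows. High availability forces $g$ to allow many adjacent swaps within a long chain. Successive proxies then shorten the chain, in such a way that a neutral mechanism cannot tell which end was shortened. This lets us shift the allowed swaps along the chain. Suitable shifts make their effects accumulate, wherever $g$ places them.

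### 5.1 Availability Forces Swaps

Let $X=\{x_1\succ\dots\succ x_p\}$ be a chain module of an incomplete order $P$. Call the gap $i\in\{1,\dots,p-1\}$ *free* if a walk of at most $m^2/4$ steps leads from $P$ to the order obtained by exchanging $x_i$ and $x_{i+1}$.

**Lemma 2.** *Under the hypotheses of Theorem 2, at least $\lambda/\log m-(m-p)$ gaps are free.*

*Proof.* Suppose $P$ accepts a ranking $L$ which reverses a pair $x_u\succ x_v$ with $u\le i<v$. I claim that $i$ is free.

Choose such a pair with $v-u$ least. For $u<z\le i$, minimality puts $x_z$ above $x_v$ in $L$, and hence above $x_u$. Likewise, for $i<z<v$, it puts $x_z$ below $x_u$, and hence below $x_v$.

Let $\sigma$ be the rearrangement of $X$ which moves the entry in position $u$ down to position $i$, and the entry in position $v$ up to position $i+1$. Let $\sigma'$ be $\sigma$ followed by the swap across gap $i$. We have just seen that every pair reversed by $\sigma$ or $\sigma'$ is reversed by $L$. By PM, $P$ accepts both rearranged orders.

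Since $X$ is a chain module, any rearrangement of $X$ is a renaming of $P$. By neutrality, we may therefore apply $\sigma$ and $\sigma'$ repeatedly. Now $\sigma$ consists of disjoint cycles of lengths $i-u+1$ and $v-i$. So $\sigma^R$ is the identity for $R=(i-u+1)(v-i)\le m^2/4$. Applying $\sigma$ a total of $R-1$ times and then $\sigma'$ performs just the swap across $i$. This proves the claim.

Suppose there are $j$ free gaps, and cut $X$ at all the other gaps. By the claim, an accepted ranking can reorder $X$ only within the resulting blocks. A block of size $c$ has $c!\le m^{c-1}$ orderings, so at most $m^j$ orderings of $X$ occur. Each extends to at most $m^{m-p}$ rankings. Hence $2^\lambda\le m^{j+m-p}$. ∎

### 5.2 Making Swaps Accumulate

The next two lemmas make no reference to voting. Start with the list $1,\dots,m$ and sets $E_1,\dots,E_T\subseteq\{1,\dots,m-1\}$. In round $t$, keep swapping the entries in positions $x$ and $x+1$ whenever $x\in E_t$ and those entries are in increasing order. Each swap creates one inversion.

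To count the inversions, imagine a walker who starts at $h\in\{0,\dots,m\}$ and must be outside $E_t$ at time $t$. The least distance she can travel is
$$d(h)=\min\Big\{\sum_{t=1}^T|\eta_t-\eta_{t-1}|\ :\ \eta_0=h,\ \ \eta_t\in\{0,\dots,m\}\setminus E_t\text{ for }t\ge1\Big\}.$$

**Lemma 3.** *The final list has at least $\frac12\sum_h d(h)$ inversions.*

*Proof.* Let $\pi_t$ be the list after round $t$. Fix $h$, and for $0\le x\le m$ put
$$Z_t(x)=|\{p\le x:\pi_t(p)>h\}|+|\{p>x:\pi_t(p)\le h\}|.$$
Then $Z_0(x)=|x-h|$. If $x\notin E_t$, then $Z_t(x)=Z_{t-1}(x)$.

If $x\in E_t$, then $\pi_t(x)>\pi_t(x+1)$. So either $\pi_t(x)>h$, giving $Z_t(x-1)=Z_t(x)-1$, or $\pi_t(x+1)\le h$, giving $Z_t(x+1)=Z_t(x)-1$. From any point, then, we can take unit steps which lower $Z_t$ until we are outside $E_t$.

Set $\eta_{T+1}=h$. For $t=T,\dots,1$, obtain $\eta_t\notin E_t$ from $\eta_{t+1}$ in this way, so that
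$$Z_{t-1}(\eta_t)\le Z_t(\eta_{t+1})-|\eta_{t+1}-\eta_t|.$$
Summing and using $Z_0(\eta_1)=|\eta_1-h|$ gives $d(h)\le Z_T(h)$.

Summed over $h$, the right side equals $\sum_p|\pi_T(p)-p|$. Each swap increases this sum by at most two. ∎

I now shift the sets at random, on every scale at once. Let $T=2^q$ with $q\ge1$. For each $i=1,\dots,q$, divide the rounds into consecutive blocks of length $2^i$. On each block, let $U_i(t)$ be a constant drawn uniformly from $\{0,\dots,2^i-1\}$. All draws are independent. Put
$$a_t=\sum_{i=1}^qU_i(t).$$

**Lemma 4.** *Let $m\ge\max(8,T)$. Let $J_1,\dots,J_T$ be fixed sets of at least $j\ge1$ integers each, such that $E_t=J_t+a_t$ always lies in $\{1,\dots,m-1\}$. Then*
$$\mathbb E\sum_hd(h)\ \ge\ \frac{jT}{4000\,q^3\ln m}.$$

The difficulty is that the walker knows the shifts in advance. The proof shows that adapting to them, on any scale, requires movement.

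*Proof.* Put $\theta=1/(2q)$ and $\rho_i=\lfloor2^i/(32q)\rfloor$. Note that $(1-\theta)^q\ge1/2$.

**Step 1: Smoothing the sets.** Define functions from $\mathbb Z$ to $[0,1]$ by letting $f_t^0$ be the indicator of $J_t$ and setting
$$e_t^i(x)=\min_{|y-x|\le2\rho_i}f_t^{i-1}(y),\qquad f_t^i(x)=2^{-i}\sum_{u=0}^{2^i-1}e_t^i(x-u).$$
Write $\|f\|=\sum_xf(x)$ and $V(f)=\sum_x|f(x+1)-f(x)|$. Averaging gives $\|f_t^i\|=\|e_t^i\|$ and $V(f_t^i)\le2^{1-i}\|f_t^i\|$. The latter also holds for $i=0$.

The difference $f_t^{i-1}(x)-e_t^i(x)$ is at most the variation of $f_t^{i-1}$ within distance $2\rho_i$ of $x$. Therefore
$$\|f_t^{i-1}\|-\|f_t^i\|\le4\rho_iV(f_t^{i-1})\le\theta\|f_t^{i-1}\|,$$
and so $\|f_t^q\|\ge j/2$. Also $f_t^q(x)\le\Pr(x\in E_t)$, so $f_t^q$ vanishes outside $\{1,\dots,m-1\}$. Hence
$$\sum_{h=0}^m\sum_tf_t^q(h)\ge jT/2.\tag{1}$$

**Step 2: Coarsening the walk.** Fix $h$, and for each outcome of the shifts choose a walk $\eta$ attaining $d=d(h)$. For $0\le i\le q$, define $\eta^i$ as follows. It starts at $h$. At time $t$ it stays put if it is within $\rho_i$ of $\eta_t$, and otherwise it jumps to $\eta_t$. Thus $\eta^0=\eta$ and $|\eta_t^i-\eta_t^{i-1}|\le2\rho_i$.

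Let $\nu(\xi)$ be the number of times a sequence $\xi$ changes value. Each jump of $\eta^i$ requires $\eta$ to travel a further distance of at least $\rho_i+1$. So
$$\nu(\eta^i)\le32qd/2^i.\tag{2}$$

Put $b_t^i=\sum_{l>i}U_l(t)$ and $S_i=\sum_tf_t^i(\eta_t^i-b_t^i)$. Since $\eta_t\notin E_t$, we have $S_0=0$. If $\eta^q$ never jumps, then $S_q=\sum_tf_t^q(h)$. In every case, therefore,
$$\sum_tf_t^q(h)\le S_q+T\nu(\eta^q)\le S_q+32qd.\tag{3}$$

**Step 3: Comparing adjacent scales.** Fix $i\ge1$. For a fixed sequence $\xi\in\{0,\dots,m\}^{T+1}$ starting at $h$, let
$$G(\xi)=\sum_te_t^i(\xi_t-b_t^i-U_i(t)),\qquad H(\xi)=\sum_tf_t^i(\xi_t-b_t^i).$$
By construction, $G(\eta^i)\le S_{i-1}$ and $H(\eta^i)=S_i$.

Condition on all $U_l$ with $l>i$. Then $G(\xi)/2^i$ is a sum of independent variables in $[0,1]$, one for each block, and its mean is $H(\xi)/2^i$. By convexity, any variable $Z$ in $[0,1]$ satisfies
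$$\mathbb Ee^{-\theta Z}\le1-(1-e^{-\theta})\mathbb EZ\le e^{-\theta(1-\theta)\mathbb EZ}.$$
So each exponential in the sum
$$W=\sum_\xi m^{-7\nu(\xi)}\exp\Big(\theta2^{-i}\big((1-\theta)H(\xi)-G(\xi)\big)\Big)$$
has expectation at most one. Thus $\mathbb EW\le(1+m^{-6})^T$, and Jensen's inequality gives $\mathbb E\ln W\le m^{-5}$.

Keeping only the term $\xi=\eta^i$ of $W$, we obtain
$$(1-\theta)S_i-S_{i-1}\le\frac{2^i}{\theta}\big(\ln W+7\nu(\eta^i)\ln m\big).$$
By (2), it follows that
$$(1-\theta)\mathbb ES_i\le\mathbb ES_{i-1}+2qTm^{-5}+448q^2\ln m\;\mathbb Ed.$$

**Step 4: Summing up.** Iterating from $S_0=0$ gives
$$\mathbb ES_q\le4q^2Tm^{-5}+896q^3\ln m\;\mathbb Ed.$$
Insert this in (3), sum over $h$, and use (1):
$$jT/2\le4q^2(m+1)m^{-5}\,T+928q^3\ln m\;\mathbb E\sum_hd(h).$$
Since $m\ge8$, the first term on the right is at most $T/4\le jT/4$. The lemma follows. ∎

### 5.3 Building the Delegation Chain

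*Proof of Theorem 2.* Write $\ell=\log m$. An order with exactly two linear extensions must accept some third ranking, so $\operatorname{reg}(g)\ge1$. This settles the case $\lambda<20\ell$.

Suppose $\lambda\ge20\ell$. Since $2^\lambda\le m!$, we have $m\ge\lambda/\ell\ge20$. Let $q\ge1$ be greatest with $5q2^q\le\lambda/(2\ell)$, and put $T=2^q$ and $k=2qT$. Then
$$T\le m,\qquad q\le\ell,\qquad2k+1\le\frac{\lambda}{2\ell}\le\frac m2,\qquad T\ge\frac{\lambda}{40\ell^2}.$$

For $0\le\tau\le k$, say that an order has *shape* $\tau$ if it consists of three layers, each wholly above the next:

- a top chain of $\tau$ alternatives;
- a chain $X$ of $m-k-1-\tau$ alternatives and a chain $Y$ of $k+1-\tau$ alternatives, with no edges between them;
- a bottom chain of $\tau$ alternatives.

Such an order is incomplete, and $X$ is a chain module omitting at most $2k+1$ alternatives. By neutrality, the set $F_\tau$ of free gaps of $X$ depends only on $\tau$. By Lemma 2, $|F_\tau|\ge\lambda/(2\ell)$.

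Given $0\le\delta\le\beta\le k-\tau$, we can *trim* an order of shape $\tau$. Move the first $\delta$ members of $X$ and the first $\beta-\delta$ of $Y$ to the end of the top chain. Move the last $\beta-\delta$ members of $X$ and the last $\delta$ of $Y$ to the start of the bottom chain. Keep all existing comparisons.

Trimming only adds edges, so it is an accepted step by Lemma 1. The result has shape $\tau+\beta$, *whatever the value of $\delta$*.

Let $\gamma_t$ be the sum of those $2^i$, $1\le i\le q$, which divide $t-1$. Put $\Gamma_t=\gamma_1+\dots+\gamma_t$ and $a_0=0$. Then $|a_t-a_{t-1}|\le\gamma_t$ and $2\Gamma_T=k$.

Begin with an order $P$ of shape $0$, and call its chain $X_0$. In round $t$, trim with
$$\beta=2\gamma_t,\qquad\delta=\gamma_t+a_t-a_{t-1}.$$
The members of $X_0$ remain linearly ordered throughout, and I regard them as a list. After this trim the shape is $2\Gamma_t$, and $X$ is an interval of the list preceded by $\Gamma_t+a_t$ entries. So its free gaps sit at the list positions
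$$E_t=J_t+a_t,\qquad\text{where }J_t=F_{2\Gamma_t}+\Gamma_t.$$
Complete the round by swapping across these gaps as in Section 5.2. (Pad the list to length $m$ with entries which never move.) Swaps preserve the shape, so the gaps remain free. After round $T$, step to any linear extension $L$.

The sets $J_t$ do not depend on the shifts. By Lemmas 3 and 4, for some outcome of the shifts the number of edges of $P$ reversed by $L$ is at least
$$\frac12\cdot\frac{\lambda}{2\ell}\cdot\frac{\lambda}{40\ell^2}\cdot\frac1{4000\ell^4}\ \ge\ \frac{\lambda^2}{10^6\ell^7}.$$
There are at most $\binom m2$ swaps, so the walk has at most $T+1+\binom m2m^2/4<m^4$ steps. Lemma 1 realises it as a profile. ∎

## 6 Mechanisms with Low Regret

### 6.1 A Neutral Mechanism

The exponent $2$ in Theorem 2 cannot be raised.

**Theorem 3.** *For $2\le\lambda\le\log m!$ and any $n$, there is a local, neutral mechanism satisfying PM with availability at least $2^\lambda$ and regret $O(\lambda^2)$. The implied constant is absolute.*

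*Proof.* Let $b\le m$ be least with $b!\ge2^\lambda$, and let $w$ be least with $w!\ge b$. Let $B(P)$ be the set of alternatives of depth less than $b$. If $|B(P)|\ge wb$, put $\operatorname{core}(P)=P$. Otherwise delete every edge whose lower end lies in $B(P)$. What remains is transitive, and the mechanism is neutral.

In the first case, every listing of $A$ by non-decreasing depth extends $P$. The first $b$ depth classes hold at least $wb$ alternatives. A product of factorials with given sum is least when the terms are balanced, so there are at least $(w!)^b\ge b!$ such listings.

In the second case, $B(P)$ contains the first $b$ alternatives of any extension of $P$. These are all maximal in the core, which therefore has at least $b!$ extensions.

Now follow a delegation path. No edge is deleted before the first order $Q$ with $|B(Q)|<wb$, so $Q$ contains the original voter's order. An alternative outside $B(Q)$ keeps all the edges above it at the next step, and so still has depth at least $b$. By induction it keeps them for good.

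Hence only edges of $Q$ with lower end in $B(Q)$ can be lost, and there are fewer than $wb^2$ of these. Finally, $w=O(\log b)$ and $b\log b=O(\lambda)$. ∎

### 6.2 Dropping Neutrality

The proof of Theorem 2 relied on the mechanism being unable to see that a chain had shifted. A mechanism which reads the names of the alternatives can do much better.

**Theorem 4.** *Let $\lambda$ be a positive integer with $m\ge60\lambda^2$. For any $n$, there is a local mechanism satisfying PM with availability at least $2^\lambda$ and regret at most $512\lambda(1+\log m)^2$.*

This is optimal up to logarithmic factors. Remove one adjacent comparison from a ranking. Under regret $r$, the resulting order accepts only rankings within $r+1$ adjacent swaps of the original. There are at most $m^{r+1}$ of these, so $r\ge\lambda/\log m-1$.

Name the alternatives $1,\dots,m$. Consider a sequence of distinct names, and an index $c$ with at least $2\lambda$ entries on each side. Let $\alpha$ be the least name within distance $\lambda$ of $c$, and $\beta$ the least within distance $2\lambda$. Let $\kappa$ be the unique integer in $[\beta,\alpha]$ divisible by the highest power of two.

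The *marker* $\mu(c)$ is the index nearest to $c$ whose name is at most $\kappa$, with ties broken to the left. So $|\mu(c)-c|\le2\lambda$, and $\mu(c)$ depends only on names within that distance.

**Lemma 5.** *For a fixed sequence, $\mu(c)$ takes at most $4(1+\log m)$ values as $c$ ranges over an interval $[c_0,c_1]$ with $c_1-c_0\le\lambda$.*

*Proof.* Let $\gamma$ be the least name with index in $[c_0-\lambda,c_1+\lambda]$. For every $c$ we have $\beta\le\gamma\le\alpha$. If $2^e$ is the highest power of two dividing $\kappa$, then $\kappa$ is the only multiple of $2^e$ in $[\beta,\alpha]$. So $\kappa$ is $\gamma$ rounded up or down to a multiple of $2^e$. This leaves at most $2(1+\log m)$ values of $\kappa$.

The window $[c-\lambda,c+\lambda]$ contains $c_0$, and it holds at most one name that is at most $\kappa$. So $\mu(c)$ is either the last index up to $c_0$, or the first from $c_0$ on, whose name is at most $\kappa$. ∎

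*Proof of Theorem 4.* For $z=1,\dots,3\lambda$, put $c_z=14\lambda z$. *Zone* $z$ of an order is the set of alternatives with depth in $[c_z-2\lambda,c_z+10\lambda]$. The zone is *clean* if it is a chain module with one alternative of each of these depths.

In a clean zone, index the names by depth and compute $\mu=\mu(c_z)$. The zone's *selected edge* joins the alternatives of depths $\mu+7\lambda$ and $\mu+7\lambda+1$.

Call $P$ *thin* if it contains a chain of at least $m-\lambda$ alternatives. If $P$ is thin, delete the selected edge of every clean zone. Otherwise delete nothing. Deleted edges are disjoint and join consecutive members of chain modules. So the core is an order, and exchanging the ends of a deleted edge is an automorphism of the core.

**Availability.** If $P$ is not thin, repeatedly removing its maximal elements splits it into fewer than $m-\lambda$ antichains. An antichain of size $s$ can be ordered in $s!\ge2^{s-1}$ ways. So $P$ has at least $2^\lambda$ extensions.

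If $P$ is thin, it suffices to find $\lambda$ clean zones. Take a chain $x_0\succ x_1\succ\cdots$ omitting at most $\lambda$ alternatives. For each omitted $y$ there are indices $u(y)$ and $v(y)$ such that $x_p\succ y$ iff $p<u(y)$, and $y\succ x_p$ iff $p\ge v(y)$. The depth of $x_p$ lies in $[p,p+\lambda]$, and that of $y$ in $[u(y),u(y)+\lambda]$.

The $3\lambda$ intervals $[c_z-3\lambda,c_z+10\lambda]$ are disjoint. They consist of indices of the chain, since $m\ge60\lambda^2$. At least $\lambda$ of them contain no $u(y)$ or $v(y)$.

For each such interval, the corresponding $x_p$ form a chain module. Their depths are consecutive and cover $[c_z-2\lambda,c_z+10\lambda]$, and no other alternative has a depth in that range. So zone $z$ is clean.

**Regret.** Nothing is deleted on a delegation path before its first thin order. Let $P_0,\dots,P_e$ be the path from that order on, and let $L_e\supseteq P_e$ be the ballot cast.

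Working backwards, obtain $L_t$ from $L_{t+1}$ by exchanging the ends of each edge deleted at $P_t$ which $L_{t+1}$ reverses. Then $L_t$ extends $P_t$. Call the positions $0,\dots,m-1$ *slots*, and use $L_t$ to regard $P_t$ as an order on slots. On slots, $P_{t+1}$ still contains $\operatorname{core}(P_t)$. Names change slots only by exchange across deleted edges. I will use the following fact.

> $(*)$ If a set of slots is a chain at some time, then at every later time each of its members is incomparable with at most one other member.

This follows by induction on time. Suppose an edge between members $x$ and $y$ is about to be deleted. A third member incomparable with one of them would be incomparable with both, contrary to the induction hypothesis. So afterwards $x$ and $y$ can be incomparable, within the set, only with each other.

Let $C$ be a chain of at least $m-\lambda$ slots at time $0$, and let $F$ be the remaining slots. A clean zone contains at least two slots of $C$. By $(*)$, any slot incomparable with the zone lies in $F$. So each slot $x$ of a clean zone satisfies
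$$\operatorname{depth}(x)\le x\le\operatorname{depth}(x)+\lambda.\tag{4}$$
Thus zone $z$, when clean, uses only slots in $[c_z-2\lambda,c_z+11\lambda]$. These ranges are disjoint for different zones.

Fix $z$. Let $F_t$ be the set of slots of $F$ which have belonged to zone $z$ at a clean time up to and including $t$. An *epoch* is a maximal period during which $F_t$ is constant. Each slot of $F$ serves at most one zone, so all the zones together have at most $4\lambda$ epochs.

Fix an epoch, and list $C\cup F_t$ in slot order, indexing from $0$. I claim that whenever the zone is clean during this epoch, it is an interval of the list.

To see this, note that a slot lying between the zone's first and last slots, but outside the zone, is incomparable with the whole zone. We have seen that such a slot is not in $C$. By (4), then, the clean zone always contains all slots of $C$ in $[c_z-\lambda,c_z+10\lambda]$, of which there are at least two. Every slot of $F_t$ has been in a chain with these same slots, so $(*)$ excludes it as well. This proves the claim.

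By (4), list index and depth differ by at most $\lambda$ on the clean zone. So the marker is always computed at a list index in $[c_z-\lambda,c_z+\lambda]$. It reads names only at indices up to $c_z+3\lambda$, while the selected edge lies at indices of at least $c_z+4\lambda$. The names which are read therefore stay fixed throughout the epoch.

Applying Lemma 5 to the two halves of $[c_z-\lambda,c_z+\lambda]$ gives at most $8(1+\log m)$ markers in the epoch. The selected edges thus touch at most $16(1+\log m)$ slots, whose names are permuted only among themselves. So at most $128(1+\log m)^2$ pairs of alternatives have their edge deleted in this zone and epoch. Multiplying by $4\lambda$ completes the proof. ∎

## 7 Conclusion

This paper has examined what is gained by weakening Zero Regret for anonymous mechanisms satisfying IIP and PM. For neutral mechanisms in large electorates, the gain is modest. Doubling every undecided voter's choice $\lambda$ times costs roughly $\lambda^2$ reversals (Theorems 2 and 3). Offering everyone more than a $1/m$ share of the rankings leaves undecided voters with no guarantee at all (Theorem 1).

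Both PM and neutrality are needed for the quadratic cost. DIRECT$_r$ avoids it by rejecting undecided proxies. Theorem 4 avoids it by treating the alternatives unequally. At $\lambda=\lfloor\sqrt{m/60}\rfloor$, optimal regret in large electorates is $m^{1+o(1)}$ with neutrality and $m^{1/2+o(1)}$ without it.

These are worst-case results, and the constant in Theorem 2 makes it informative only for very large $m$. I have not closed the logarithmic gaps. Nor do I know whether nearly linear regret remains possible without neutrality when $\lambda$ is much larger than $\sqrt m$.

## References

Angel, O., Holroyd, A. and Romik, D. (2009). The oriented swap process. *Annals of Probability* 37.

Anshelevich, E., Fitzsimmons, Z., Vaish, R. and Xia, L. (2021). Representative proxy voting. *AAAI*.

Brill, M., Colley, R., George, A.-M., Lisowski, G., Papasotiropoulos, G. and Schmidt-Kraepelin, U. (2026). Cycles in liquid democracy: A game-theoretic justification. arXiv:2607.12610.

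Brill, M. and Talmon, N. (2018). Pairwise liquid democracy. *IJCAI*.

Christoff, Z. and Grossi, D. (2017). Binary voting with delegable proxy: An analysis of liquid democracy. *TARK*. arXiv:1707.08741.

Cole, R. and Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70.

Escoffier, B., Gilbert, H. and Pass-Lanneau, A. (2019). The convergence of iterative delegations in liquid democracy in a social network. arXiv:1904.05775.

Green-Armytage, J. (2015). Direct voting and proxy voting. *Constitutional Political Economy* 26.

Harding, J. (2019). *Incorporating Preference Information into Formal Models of Transitive Proxy Voting*. MSc thesis, University of Amsterdam, MoL-2019-22.

Harding, J. (2022). Proxy selection in transitive proxy voting. *Social Choice and Welfare* 58. Posted to arXiv in July 2023.

Schleimer, S., Wilkerson, D. and Aiken, A. (2003). Winnowing: Local algorithms for document fingerprinting. *SIGMOD*.
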